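# Passive Safety-Critical Impedance Control under State and Input Constraints, with a Sharp Lower Bound on the Energy Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator that respects its joint and torque limits can still feed unlimited energy into the person holding it. We show that this happens for a recent barrier-based adaptive impedance controller. We then design a controller that guarantees torque limits, state safety and bounded impedance error, and is also passive. It uses the measured state and wrench, the kinematics, and conservative bounds on the dynamics. It suffices that the arm start in the interior of the safe set, and that the barrier and torque constraints be jointly feasible on that set with a margin exceeding the variation of the Coriolis torque. Passivity is exact for an integrable tracking tolerance, which makes the gain grow; a fixed gain leaves a power leak proportional to the tolerance. In passive contact satisfying an explicit energy condition, admissibility of the wrench is proved rather than assumed. Finally, away from singularities, every safe and passive causal controller must hold in reserve a fraction $\theta/(1+\theta)$ of the end-effector kinetic energy, where $\theta$ compares wrench strength with actuator strength. Our controller approaches this bound arbitrarily closely for joint-space impedance control of weakly coupled, gravity-free arms of known inertia.

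## I. Introduction

Impedance control makes a robot respond to contact like a chosen mass, spring and damper [1]. This target is passive, so it remains stable when coupled to a passive environment [2]. A real arm cannot always follow it, because its dynamics are uncertain and its positions, velocities and torques are limited.

Lawan, Han, Carrasco, Lennox and Cheng [3] address these limitations with a nonsmooth control barrier function (CBF), a quadratic programme (QP), fuzzy adaptation and disturbance observers. Their main theorem gives admissible torques, invariance of a safe set $\mathcal C^*$, and uniformly ultimately bounded (UUB) impedance error. It assumes that the wrench keeps the hard-constrained QP feasible at all times, and that certain closed-loop residuals have bounded derivatives. In contact, however, the wrench depends on the robot's motion. The theorem also places no bound on the energy delivered to the human, and Section VI shows that this energy can be infinite even with an exact model.

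Several methods combine safety with passivity. Model-based filters are studied in [4], [5]. The law in [6] gives invariance without external force and passivity outside the safe set, leaving input limits to future work. The closest designs [7], [8] constrain a passive controller; [8] includes position, velocity and torque limits but presumes an accurate model. Energy observers and tanks [9]–[11] enforce passivity through a corrective action, which actuator limits restrict [12]. A recent tank design places its safety clamps outside the port for which passivity is proved [13]. Unknown dynamics with bounded inputs are treated in [14], for tracking without a passivity guarantee.

Our controller drives the arm along a reference model equipped with a backup inertia. The kinetic energy of that inertia is paid for in advance from a tank. When the actuators fall behind, the reference model moves towards the backup dynamics, which are safe, passive and torque-feasible together. The design borrows the torque-limited proxy of [15], the barrier on a tank of [11], the increase of virtual inertia of [16], and blending towards a safe law as in [6]. Its inner loop combines Pyatnitskii's relay argument [17] with a shrinking layer, as in funnel control [18].

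The contributions are the following.

1. Theorem 1 adds passivity to the three guarantees of [3, Thm. 1], for interior initial states and under a feasibility condition that can be checked offline. It needs no derivative bound on any disturbance. Admissible impedance motions are tracked with a prescribed tolerance, which may decay exponentially.
2. For passive contact of finite stiffness, Corollary 1 replaces the standing hypothesis on the wrench by a condition on the initial energy.
3. Theorem 2 bounds from below the energy reserve of every safe, passive causal controller on a nonsingular workspace. Corollary 2 shows that the bound is sharp.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $\|y\|_A^2=y^\top Ay$, and $s_+=\max\{s,0\}$. Vector inequalities, intervals and absolute values are element-wise. The map $\operatorname{sat}_S$ clips to a box $S$. Solutions are in the sense of Carathéodory, and differential relations hold almost everywhere.

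## II. Problem Formulation

Consider the manipulator
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+\tau_d=u+J(q)^\top F_h, \tag{1}$$
with state $x=(q,v)$, $v=\dot q$, pose $z=h_z(q)\in\mathbb R^m$ and Jacobian $J=\partial h_z/\partial q$. The matrix $C$ is formed from the Christoffel symbols of $M$. The torque needed for an acceleration $a$ is
$$\tau(x,a)=M(q)a+C(q,v)v+G(q)+\tau_d-J(q)^\top F_h .$$
Let $\mathcal U=[\tau_{\min},\tau_{\max}]$, and let $\mathcal U_\delta=[\tau_{\min}+\delta,\tau_{\max}-\delta]$ for a scalar or vector margin $\delta$.

Joint $i\in\{1,\dots,n\}$ has velocity limit $\bar v_i$ and position limit $\bar q_i$, with $\bar q_i=\infty$ if its position is free. For an even integer $l\ge2$ and $\rho\in(0,1]$, define
$$\nu_i^\pm(q_i)=\pm\rho\bar v_i\Big(1-\big(\pm q_i/(\rho\bar q_i)\big)_+^l\Big),$$
$$\mathcal C_\rho=\{x:\ |q_i|\le\rho\bar q_i,\ \ \nu_i^-(q_i)\le v_i\le\nu_i^+(q_i)\ \text{ for all }i\}.$$
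The set $\mathcal C^*:=\mathcal C_1$ is the safe set of [3]. It is convex and contains a ball of some radius $r_0>0$ about the origin. Moreover $\mathcal C_\rho=\rho\,\mathcal C^*$, and $\operatorname{int}\mathcal C_\rho$ increases to $\operatorname{int}\mathcal C^*$ as $\rho\uparrow1$.

**Assumption 1.** Let $\mathcal Q=\{q:|q|\le\bar q\}$.

(i) On $\mathcal Q$, the maps $M,G,h_z$ are smooth and bounded together with their derivatives up to order three, and $m_1I\preceq M\preceq m_2I$ with $m_1>0$.

(ii) The signals $F_h$ and $\tau_d$ are Lebesgue measurable, with values in compact sets $\mathcal W$ and $\mathcal D$.

(iii) The desired trajectory has bounded $z_d,\dot z_d,\ddot z_d$. The map $h_z$ is known, and $x$ and $F_h$ are measured.

For positive-definite $M_d,B_d,K_d$, the impedance model is
$$M_d(\ddot z_{\rm imp}-\ddot z_d)+B_d(\dot z_{\rm imp}-\dot z_d)+K_d(z_{\rm imp}-z_d)=F_h, \tag{2}$$
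started from $(z(0),\dot z(0))$. We choose the sign of $F_h$ for which the model yields to the wrench in (1). This is opposite to the sign printed in [3, Eq. (3)].

The closed loop is *passive with budget* $\mathcal E<\infty$ if, for all signals allowed by Assumption 1,
$$-\int_0^tF_h^\top\dot z\,ds\le\mathcal E\qquad\text{for all }t\ge0. \tag{3}$$
The objective is to ensure $u\in\mathcal U$, $x\in\mathcal C^*$ and (3), while following $z_{\rm imp}$ as closely as these requirements permit.

## III. Methodology

### A. Impedance Trajectory Generation

Define the virtual wrench
$$F_v(t,x)=M_d\ddot z_d-B_d(Jv-\dot z_d)-K_d(h_z(q)-z_d)$$
and the nominal acceleration
$$a_{\rm nom}(t,x)=J^\#\big(M_d^{-1}(F_h+F_v)-\dot Jv\big)-(I-J^\#J)K_0v .$$
Here $K_0$ is a null-space damping gain. The matrix $J^\#(q)$ is any bounded Lipschitz approximate right inverse of $J$, such as a damped least-squares inverse whose damping vanishes away from singularities. On $\mathcal Q_{\rm reg}=\{q:JJ^\#=I\}$,
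$$M_d(Ja_{\rm nom}+\dot Jv)=F_h+F_v . \tag{4}$$
Let $x_{\rm imp}$ solve $\ddot q=a_{\rm nom}$ from $x(0)$. By (4), $h_z(q_{\rm imp})=z_{\rm imp}$ for as long as $q_{\rm imp}\in\mathcal Q_{\rm reg}$.

### B. Reference Model and Barrier Design

Fix $\rho<1$. The reference model has state $x_r=(q_r,v_r)$ and obeys $\ddot q_r=a_r$, with $x_r(0)=x(0)$. For $\lambda>0$, put
$$e=q_r-q,\qquad r=\dot e+\lambda e .$$
The designer selects a $C^1$ *tolerance* $\epsilon(t)\in(0,1]$ with $-\lambda\epsilon/2\le\dot\epsilon\le0$. The main choices are a constant and $\epsilon_0e^{-\lambda t/2}$.

For $\gamma>\max_i l\bar v_i/\bar q_i$, the barrier bounds are
$$\alpha_i^\pm(x)=(\nu_i^\pm)'(q_i)\,v_i+\gamma\big(\nu_i^\pm(q_i)-v_i\big).$$
When $\rho=1$, the box $[\alpha^-,\alpha^+]$ contains the acceleration box of [3] with the same rate.

An upper bound that becomes active while $v_i<0$ injects energy, as does a lower bound while $v_i>0$. We therefore relax each bound on that side:
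$$\mathcal B(t,x)=\prod_i\Big[\alpha_i^--\frac{(v_i)_+}{\epsilon(t)},\ \ \alpha_i^++\frac{(-v_i)_+}{\epsilon(t)}\Big]. \tag{5}$$

### C. Backup Inertia and Energy Tank

Choose $\eta\in[0,1]$ and a *backup inertia* $M_b(q)$ that is uniformly positive definite and has the regularity required of $M$. Let $C_b$ be its Christoffel matrix, and set
$$T_b=\tfrac12v^\top M_bv,\qquad a_b=M_b^{-1}\big(J^\top(F_h+\eta F_v)-C_bv\big),\qquad p(a)=v^\top M_b(a-a_b).$$
Thus $\eta$ is the fraction of the virtual wrench that the backup dynamics retain. Since $\dot M_b-2C_b$ is skew-symmetric, every motion with acceleration $a$ satisfies
$$\dot T_b=(F_h+\eta F_v)^\top Jv+p(a). \tag{6}$$
Hence $p(a)$ is the power that the controller must supply.

Let $\Pi y=\arg\min_{a\in\mathcal B}\|a-y\|_{M_b}$ and $N=\sqrt{m_2/m_1}$. With all maps evaluated at $x_r$, the reference acceleration and the tank level $E$ are given by
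$$a_r=(1-\chi)\,\Pi(a_{\rm nom}-\mu v_r)+\chi\,\Pi a_b, \tag{7}$$
$$\mu=\frac{\big(p(a_{\rm nom})-\gamma_EE\big)_+}{2T_b},\qquad \chi=\operatorname{sat}_{[0,1]}\Big(\frac{2N\|r\|}{\epsilon}-1\Big),$$
$$\dot E=\epsilon-\min\{p(a_r),\gamma_EE\},\qquad E(0)=\beta. \tag{8}$$
Here $\beta,\gamma_E>0$, and $\mu=0$ when $v_r=0$. The term $\mu v_r$ brakes the reference when the tank is low. The weight $\chi$ engages the backup when the arm falls behind.

### D. Enforcing the Torque Limits

Let $w_i=\tau_{\max,i}-\tau_{\min,i}$. The applied torque is
$$u=\operatorname{sat}_{\mathcal U}\Big(u_{\rm ff}+\frac k\epsilon\operatorname{diag}(w)\,r\Big),\qquad k\ge\frac{8N^2}{\delta}\sum_iw_i, \tag{9}$$
where $\delta>0$ is the margin in Assumption 2 below. The feedforward $u_{\rm ff}$ is any measurable signal with values in $\mathcal U$. It may be constant, or it may be the clipped output of an adaptive compensator such as that of [3].

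## IV. Main Results

The letter $c$ denotes positive constants, which may change from line to line. They depend on the data of Assumption 1 and on the design parameters other than $\beta,\gamma_E,\epsilon$. They do not depend on time, on $x(0)$ or on the particular signals.

**Lemma 1.** For $x_r\in\mathcal C_\rho$, $E>0$ and $\chi\in[0,1]$, the acceleration (7) is well defined, lies in $\mathcal B$, and satisfies
$$\mu\|v_r\|\le c,\qquad\|a_r\|\le c,\qquad p(a_r)\le\gamma_EE+c\epsilon .$$
It is Lipschitz in $(x_r,E,\chi)$, uniformly in $t$, wherever $E$ and $\epsilon$ are bounded away from zero.

*Proof.* Write $(q,v)$ for $x_r$. At most one of $(\nu_i^+)'$ and $(\nu_i^-)'$ is nonzero, and each lies in $[-l\bar v_i/\bar q_i,0]$. Also $\nu_i^+-\nu_i^-\ge\rho\bar v_i\ge|v_i|$. Hence $\alpha_i^-<\alpha_i^+$, so $\mathcal B$ contains the bounded point $\alpha^+$.

Suppose $\|y\|\le c$. Since $\|\Pi y-y\|_{M_b}\le\|\alpha^+-y\|_{M_b}$, both $\Pi y$ and $\xi=M_b(y-\Pi y)$ are bounded. By optimality, $\xi_i>0$ only if $(\Pi y)_i$ is the upper end of its interval in (5), and $\xi_i<0$ only if it is the lower end.

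If $\xi_i>0$ and $v_i<0$, then $|v_i|/\epsilon=(\Pi y)_i-\alpha_i^+\le c$. The case $\xi_i<0$, $v_i>0$ is symmetric. Therefore
$$p(\Pi y)=p(y)-\xi^\top v\le p(y)+c\epsilon .$$
The bound $|p(a_{\rm nom})|\le c\|v\|$ gives $\mu\|v\|\le c$. We may thus apply the last inequality to $y=a_{\rm nom}-\mu v$ and to $y=a_b$. For these,
$$p(a_{\rm nom}-\mu v)=\min\{p(a_{\rm nom}),\gamma_EE\},\qquad p(a_b)=0 .$$
The stated bounds follow because $p$ is affine and $\mathcal B$ is convex.

For regularity, $\mu=0$ when $\|v\|\le\gamma_EE/c$, so its denominator causes no singularity. For a small constant $s>0$, the point $\Pi y$ is the fixed point of
$$a\mapsto\operatorname{sat}_{\mathcal B}\big(a-sM_b(a-y)\big).$$
This map is a uniform contraction and, for bounded $a$ and $y$, is Lipschitz in $(x_r,y)$. Its fixed point is therefore Lipschitz in $(x_r,y)$. ∎

**Lemma 2.** Suppose $x_r\in\operatorname{int}\mathcal C_\rho$ and $\ddot q_r\in\mathcal B(t,x_r)$ on a bounded interval $[0,t_m)$. Then $x_r$ stays in a compact subset of $\operatorname{int}\mathcal C_\rho$.

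*Proof.* Write $(q,v)$ for $x_r$. Velocities are bounded, so positions are bounded on $[0,t_m)$. If $\bar q_i<\infty$, then
$$\dot q_i\le\nu_i^+\le(l\bar v_i/\bar q_i)(\rho\bar q_i-q_i),$$
so $\rho\bar q_i-q_i$ decays at most exponentially. Thus $\nu_i^+\ge\nu_0$ on $[0,t_m)$ for some $\nu_0>0$. The same is trivially true if $\bar q_i=\infty$.

Put $h=\nu_i^+-v_i$. Whenever $h<\nu_0$, we have $v_i>0$, so $\ddot q_i\le\alpha_i^+$ and $\dot h\ge-\gamma h$. Hence $h(t)\ge\min\{h(0),\nu_0\}e^{-\gamma t}$. The lower constraints are symmetric. ∎

**Assumption 2.** For all $t\ge0$, $x\in\mathcal C_\rho$, $F_h\in\mathcal W$ and $\tau_d\in\mathcal D$, we have $\tau(x,\Pi a_b)\in\mathcal U_\delta$.

This condition involves no closed-loop signal. Section IV-A derives it from joint feasibility of the barrier and torque constraints.

**Theorem 1.** Under Assumption 1 there are $\bar\epsilon,c,\omega>0$ with the following property. Let $\beta,\gamma_E>0$, $\epsilon(0)\le\bar\epsilon$ and $x(0)\in\operatorname{int}\mathcal C_\rho$, and let Assumption 2 hold. Then the closed loop (1), (7)–(9) is locally Lipschitz in its state and has a unique solution on $[0,\infty)$. Along this solution:

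**(i)** $u(t)\in\mathcal U$ for all $t$.

**(ii)** $x(t)\in\operatorname{int}\mathcal C^*$ for all $t$.

**(iii)** The error $\tilde z=\|z_{\rm imp}-z\|+\|\dot z_{\rm imp}-\dot z\|$ is UUB. More precisely:

- **(a)** There is a signal $f$ with $\|f\|\le c$, equal to $M_dJ(a_{\rm nom}-a_r)$ whenever $q_r\in\mathcal Q_{\rm reg}$, such that
$$\tilde z(t)\le c\epsilon(t)+c\int_0^te^{-\omega(t-s)}\|f(s)\|\,ds .$$

- **(b)** Suppose that on $[0,t_1]$ the impedance motion has $x_{\rm imp}\in\operatorname{int}\mathcal C_\rho$, $q_{\rm imp}\in\mathcal Q_{\rm reg}$, $\ddot q_{\rm imp}\in\mathcal B(t,x_{\rm imp})$ and $\tau(x_{\rm imp},\ddot q_{\rm imp})\in\mathcal U_\delta$. Suppose also that, along this motion,
$$T_b(x_{\rm imp}(t))-T_b(x(0))-\int_0^t(F_h+\eta F_v)^\top\dot z_{\rm imp}\,ds\le\beta-\frac c{\gamma_E}. \tag{10}$$
Then $\tilde z\le c\epsilon$ on $[0,t_1]$.

- **(c)** Let $\eta=1$ and $M_b\succeq J^\top M_dJ$. Suppose that from some time on $q_r\in\mathcal Q_{\rm reg}$ and the state and torque constraints do not intervene, meaning $a_{\rm nom}-\mu v_r\in\mathcal B$ and $\chi=0$. Then $\limsup_{t\to\infty}\tilde z\le c\lim_{t\to\infty}\epsilon$, however small $\beta$ is.

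**(iv)** For all $t$,
$$-\int_0^t\big(F_h+\eta F_v(s,x)\big)^\top\dot z\,ds\le T_b(x(0))+\beta+c\int_0^t\epsilon\,ds . \tag{11}$$
In particular, let $\epsilon$ be integrable, and let either $\eta=0$ or $z_d$ be constant. With $P=\frac12\|z-z_d\|_{K_d}^2$,
$$\eta P(t)+\int_0^t\big(\eta\|\dot z\|_{B_d}^2-F_h^\top\dot z\big)ds\le\mathcal E:=T_b(x(0))+\eta P(0)+\beta+c\int_0^\infty\epsilon\,ds, \tag{12}$$
so the closed loop is passive with budget $\mathcal E$.

*Proof.* The proof is given in Appendix A. ∎

**Remark 1.** Let $\eta=1$, $M_b\succeq J^\top M_dJ$ and $T_d=\frac12\|Jv\|_{M_d}^2$. By (4), the left side of (10) is the change in $T_b-T_d\ge0$. Hence (10) holds automatically when $\beta\ge\sup_{\mathcal C^*}(T_b-T_d)+c/\gamma_E$. One finite tank then suffices for every motion that satisfies the other conditions in (b).

**Remark 2.** Unlike [3, Thm. 1], Theorem 1 excludes initial states on $\partial\mathcal C^*$ and requires a torque margin. It needs no Lipschitz disturbance, no bounds on closed-loop residuals or their derivatives, and no exactly initialised observer. Assumption 2 is used only at the values that $(t,x_r,F_h,\tau_d)$ actually takes.

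Passivity allows the hypothesis $F_h\in\mathcal W$ to be removed in contact.

**Corollary 1.** Keep the hypotheses that give (12), but do not assume $F_h(t)\in\mathcal W$. Suppose instead that the environment has a stored energy $S\ge0$ with
$$S(t)\le S(0)-\int_0^tF_h^\top\dot z\,ds,\qquad\|F_h\|\le\sqrt{2k_eS}+b_e\|\dot z\| .$$
Suppose that $\mathcal W$ contains the ball of radius $\bar F$ about the origin, and that
$$\sqrt{2k_e\big(S(0)+\mathcal E\big)}+b_e\sup_{\mathcal C^*}\|Jv\|<\bar F . \tag{13}$$
Then every solution of the coupled system has $F_h\in\mathcal W$ almost everywhere and satisfies (i)–(iv). If $\eta>0$ and the solution is defined on $[0,\infty)$, then $\dot z\to0$.

*Proof.* Let $t^*$ be the supremum of the times up to which $F_h\in\mathcal W$ almost everywhere, and suppose the solution continues beyond $t^*$. Theorem 1, applied with the wrench set to zero after $t^*$, gives $x(t^*)\in\operatorname{int}\mathcal C^*$ and $-\int_0^{t^*}F_h^\top\dot z\,ds\le\mathcal E$. The state and the integral are continuous in time. By (13), $\|F_h\|<\bar F$ for a while after $t^*$, a contradiction.

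If $\eta>0$, then (12) gives $\eta\int_0^\infty\|\dot z\|_{B_d}^2\,ds\le S(0)+\mathcal E$. Since $\ddot z$ is bounded, $\dot z\to0$. ∎

For example, take $\eta=0$ and start at rest, with an unloaded elastic wall nearby. For any given stiffness, (13) holds once $\beta$ and $\int_0^\infty\epsilon\,ds$ are small. This remains true if $z_d$ lies deep inside the wall.

The controller holds $T_b$ in reserve, and we next show that some such reserve is unavoidable. Let $\tau_d=0$, and let $JJ^\top$ be uniformly positive definite on $\mathcal Q$. With the operational-space inertia $M_z=(JM^{-1}J^\top)^{-1}$ of [19], put $T_z=\frac12\|\dot z\|_{M_z}^2$. From (1),
$$\dot T_z=\big(F_h+\Phi(x,u)\big)^\top\dot z, \tag{14}$$
where $\Phi=M_z\big(JM^{-1}(u-Cv-G)+\dot Jv\big)+\frac12\dot M_z\dot z$. For square $J$, we have $T_z=\frac12v^\top Mv$, and (14) also holds with $\Phi=J^{-\top}(u-G)$. Either choice may be used below.

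**Theorem 2.** In this setting, let Assumption 1 hold and let $\mathcal W$ be convex with $0\in\operatorname{int}\mathcal W$. Let $\theta>0$ satisfy $\theta\,\Phi(\mathcal C^*\times\mathcal U)\subset\mathcal W$. Fix $x(0)$, and consider any causal map from $\mathcal W$-valued wrenches to measurable $\mathcal U$-valued torques that keeps $x\in\mathcal C^*$ and is passive with budget $\mathcal E$. Then every closed-loop motion satisfies
$$\mathcal E+\int_0^tF_h^\top\dot z\,ds\ \ge\ \frac\theta{1+\theta}\,T_z(x(t))\qquad\text{for all }t\ge0. \tag{15}$$

*Proof.* The proof is given in Appendix B. ∎

Since $\Phi$ is bounded, a suitable $\theta$ always exists. The theorem bounds the available storage, in the sense of Willems [20], even for discontinuous controllers that know the model.

**Remark 3.** Suppose an arm at rest at a constant $z_d$ has budget zero and renders (2) exactly for small constant wrenches. Comparing the terms of order $t^2$ in (15) gives $M_d\succeq\frac\theta{1+\theta}M_z(q(0))$. For $\theta=1$ this resembles the factor one half of Colgate and Hogan [21]. Their limit comes from structural flexibility, whereas this one comes from saturation.

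### A. Verification of Feasibility

To apply [3, Thm. 1] to every initial state in $\mathcal C^*$ and every $\mathcal W$-valued wrench, its hard constraints must be feasible on all of $\mathcal C^*\times\mathcal W$. The same requirement, stated for the true dynamics and with a margin, implies Assumption 2.

**Proposition 1.** Let Assumption 1 hold. Let $\bar c$ be the element-wise supremum of $|C(q,v)v-C(q,v')v'|$ over $(q,v),(q,v')\in\mathcal C^*$. Suppose that, with $\rho=1$, every $(x,F_h,\tau_d)\in\mathcal C^*\times\mathcal W\times\mathcal D$ admits some $a\in[\alpha^-(x),\alpha^+(x)]$ with $\tau(x,a)\in\mathcal U_{2\delta+\bar c}$. Then Assumption 2 holds with $M_b=\sigma I$, for every $\eta$ and $\epsilon$, whenever $\sigma$ is large enough and $\rho$ is close enough to 1.

*Proof.* First take $\rho=1$, and fix $x=(q,v)$, $F_h$ and $\tau_d$. Let $a^0(x)$ be the point of $[\alpha^-(x),\alpha^+(x)]$ nearest to zero. For each sign pattern $s\in\{+,-\}^n$, put $v_i^s=\nu_i^{s_i}(q_i)$, and let $a^s$ be the acceleration supplied by the hypothesis at $(q,v^s)$. By the definition of $\bar c$, we have $\tau(x,a^s)\in\mathcal U_{2\delta}$.

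The bounds $\alpha_i^\pm$ decrease in $v_i$. For $s_i=+$, it follows that
$$a_i^s\le\alpha_i^+(q,v^s)=(\nu_i^+)'\nu_i^+\le\min\{0,\alpha_i^+(x)\}\le a_i^0 .$$
Likewise $a_i^s\ge a_i^0$ for $s_i=-$. Every closed orthant therefore contains one of the vectors $a^s-a^0$. No hyperplane can strictly separate $a^0$ from the points $a^s$, so $a^0$ lies in their convex hull. As $\tau$ is affine in $a$, we obtain $\tau(x,a^0(x))\in\mathcal U_{2\delta}$.

Now let $\rho<1$ and $x\in\mathcal C_\rho$. Obtain $x'\in\mathcal C^*$ by dividing the velocities and the limited positions by $\rho$. The barrier bounds at $x$ are $\rho$ times those of $\mathcal C^*$ at $x'$. The relaxation (5) moves only positive upper ends and negative lower ends. Thus, for $M_b=\sigma I$, we have $\Pi0=\rho\,a^0(x')$.

The projection is nonexpansive and $\|a_b\|=O(1/\sigma)$. Hence, uniformly,
$$\tau(x,\Pi a_b)-\tau(x',a^0(x'))=O(1-\rho+1/\sigma).$$
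This is at most $\delta$ in norm for large $\sigma$ and $\rho$ near 1. ∎

For weakly coupled arms, the backup may be lighter than the arm itself. Let $\bar\tau>0$ satisfy $G(q)+\mathcal D+[-\bar\tau,\bar\tau]\subset\mathcal U$ on $\mathcal Q$, and put $b_i=l\bar v_i^2/\bar q_i$. Taking suprema over $i$ and $\mathcal C^*$, define
$$g_1=\sup\frac{M_{ii}b_i}{\bar\tau_i},\qquad g_2=\sup\frac{|(Cv)_i|}{\bar\tau_i},\qquad g_3=\sup\sum_{j\ne i}\frac{|M_{ij}|\bar\tau_j}{M_{jj}\bar\tau_i}.$$
These measure braking demand, Coriolis torque and inertial coupling.

**Proposition 2.** Let Assumption 1 hold. Suppose $|J^\top F_h|\le\theta\bar\tau$ on $\mathcal Q\times\mathcal W$, and
$$\theta+g_1+g_2+2g_3<1 . \tag{16}$$
For each $\kappa\in\big(\frac\theta{1+\theta},1\big]$ there is $\delta>0$ such that Assumption 2 holds with $\eta=0$ and $M_b=\kappa M$, for all admissible $\rho,\gamma,\epsilon$.

*Proof.* Put $a=\Pi a_b$, $\xi=M(a_b-a)$ and $\tau_h=J^\top F_h$. Then
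$$Ma+Cv=\tau_h/\kappa-\xi .$$
The upper ends in (5) are at least $-b_i$, and the lower ends are at most $b_i$. By the optimality conditions in Lemma 1, $\xi_i>0$ implies $a_i\ge-b_i$, and $\xi_i<0$ implies $a_i\le b_i$.

Let $A=\max_iM_{ii}|a_i|/\bar\tau_i$ be attained at $i$, and assume $a_i\ge0$, the other case being symmetric. If $\xi_i<0$, then $A\le g_1$. Otherwise row $i$ gives $A\le1+\theta+g_2+g_3A$, because $\theta/\kappa<1+\theta$. In both cases (16) yields $A\le2$.

Consider $y=Ma+Cv-\tau_h=(1/\kappa-1)\tau_h-\xi$. If $\xi_i\le0$, the second expression gives $y_i\ge-(1/\kappa-1)\theta\bar\tau_i$. If $\xi_i>0$, the first gives $y_i\ge-(g_1+2g_3+g_2+\theta)\bar\tau_i$. The upper bounds are symmetric.

Both coefficients are less than 1, so $|y|\le\vartheta\bar\tau$ for a fixed $\vartheta<1$. Since $\tau(x,a)=G+\tau_d+y$, we may take $\delta=(1-\vartheta)\min_i\bar\tau_i$. ∎

### B. Sharpness of the Energy Reserve

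**Corollary 2.** Under Assumption 1, let $z=q$ with all positions limited, and let $G=0$, $\mathcal D=\{0\}$, $\mathcal U=[-\bar\tau,\bar\tau]$ and $\mathcal W=\theta\,\mathcal U$. Suppose that $M$ is known and that (16) holds. Fix a compact set $\mathcal X\subset\operatorname{int}\mathcal C^*$ containing $x(0)$, a number $\zeta>0$, and $\mathcal E\ge\frac\theta{1+\theta}T_z(x(0))+\zeta$.

Then one tuning of (7)–(9) is passive with budget $\mathcal E$ and has the following property. Whenever, on $[0,t_1]$, the impedance motion stays in $\mathcal X$, needs torques in $\mathcal U_\zeta$ and satisfies (15) with slack $\zeta$, we have $\tilde z(t)\le\zeta e^{-\lambda t/2}$ on $[0,t_1]$.

*Proof.* Take $J^\#=I$, $\eta=0$ and $M_b=\kappa M$, with $\kappa$ as in Proposition 2 and
$$\Big(\kappa-\frac\theta{1+\theta}\Big)\sup_{\mathcal C^*}T_z\le\frac\zeta3 .$$
Decrease $\delta$ so that $\delta\le\zeta$. Choose $\rho$ with $\mathcal X\subset\operatorname{int}\mathcal C_\rho$. Then choose $\gamma$ so large that $a_{\rm nom}\in[\alpha^-,\alpha^+]$ on $\mathcal X$, and choose $k$ as in (9). This fixes $c$ and $\bar\epsilon$.

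Set $\beta=\mathcal E-T_b(x(0))-\zeta/3>0$ and $\gamma_E=3c/\zeta$. Take $\epsilon=\epsilon_0e^{-\lambda t/2}$ with $\epsilon_0\le\bar\epsilon$, $c\epsilon_0\le\zeta$ and $2c\epsilon_0/\lambda\le\zeta/3$. By (12), the budget is at most $\mathcal E$. The slack in (15) implies (10), so Theorem 1(iii)(b) applies. ∎

Theorem 2 holds for this class with $\Phi=u$ and the same $\theta$. Hence, up to arbitrarily small margins, our controller reproduces every impedance motion that any safe causal controller with the same budget can reproduce. In particular, the constant in (15) cannot be increased. We do not claim that the reserve $T_b$ is minimal outside this class.

## V. Tuning Guidelines

Table I lists the parameters in the order in which they can be chosen.

**Table I. Design parameters.**

| Symbol | Module | Role |
|---|---|---|
| $l,\gamma$ | Barrier | Shape of the safe set and rate of approach |
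| $M_b,\eta,\rho$ | Backup | Secure the margin $\delta$ in Assumption 2 |
| $\lambda,k$ | Torque law | Error filter and gain in (9) |
| $\beta,\gamma_E$ | Tank | Initial energy and rate of use |
| $\epsilon$ | Tolerance | Tracking accuracy and energy leak |

**Backup and tank.** With uncertain dynamics, use $M_b=\sigma I$ and increase $\sigma$ until Proposition 1 applies to all plants under consideration. For regulation, take $\eta=1$ and $\sigma I\succeq J^\top M_dJ$, so that all parts of Theorem 1 apply together. Remark 1 then gives a sufficient $\beta$. A smaller $\beta$ admits stiffer contact in (13), at the price of braking during fast motion. For passivity with a moving $z_d$, take $\eta=0$.

**Tolerance.** The threshold $\bar\epsilon$ in (18) requires only upper bounds on the dynamics. A constant $\epsilon$ keeps $E\ge\min\{\beta,\epsilon/\gamma_E\}$, so the controller is Lipschitz uniformly in time. The energy inequality (11) then allows a power leak of at most $c\epsilon$. An integrable $\epsilon$ gives exact passivity with bounded torque, but the gain $k/\epsilon$ grows. Noise and sampling, which we do not model, will limit this growth in practice.

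## VI. Analytical Validation

### A. Setup

Consider $\ddot q=u+F_h$, with $z=q$, $\mathcal U=[-1,1]$, $\mathcal W=[-\frac12,\frac12]$, $z_d=0$, $M_d=\frac1{10}$ and $x(0)=0$. Let $l\bar v^2/\bar q<\frac12$, so that (16) holds with $\theta=\frac12$.

The baseline is the controller of [3] with the sign convention (2), an exact model, an exact penalty and zero initial estimates. Its compensators then remain zero. It clips the acceleration
$$\ddot q_{\rm imp}+K_v(\dot q_{\rm imp}-\dot q)+K_p(q_{\rm imp}-q)$$
to the intersection of $[F_h-1,F_h+1]$ with its barrier interval. We tune that interval to contain $[-\frac32,\frac32]$ near $x=0$. The gains $B_d,K_d,K_p,K_v>0$ are arbitrary.

### B. Results

*1) The baseline has no finite budget.* Let $F_h$ take the values $\frac14,-\frac12,-\frac14,\frac12$ for durations $6h,5h,6h,5h$, repeated periodically. Consider the motion with $u=\operatorname{sgn}F_h$. Its accelerations are $\frac54,-\frac32,-\frac54,\frac32$, so it is periodic and $x=O(h)$.

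The primitive of $F_h$ is $O(h)$ and (2) is exponentially stable. Integration by parts gives $x_{\rm imp}=O(h)$ uniformly in time. The requested acceleration is therefore $10F_h+O(h)$, which for small $h$ is clipped to $F_h+\operatorname{sgn}F_h$. By uniqueness, this motion is the closed-loop solution.

The hard constraints are feasible throughout, and all three conclusions of [3, Thm. 1] hold. Nevertheless, in each period the human receives the energy
$$2\Big(\frac12\cdot\frac{75}4-\frac14\cdot\frac{45}2\Big)h^2=\frac{15}2h^2>0 .$$

*2) The proposed controller has an explicit budget.* Along an impedance motion, (15) reads
$$\tfrac7{60}v^2\le\mathcal E+\tfrac12K_dq^2+\int_0^tB_dv^2\,ds .$$
By Corollary 2, the budget $\frac7{60}\bar v^2+\zeta$ suffices to track every impedance motion that stays in $\mathcal X$ with torques in $\mathcal U_\zeta$. The same budget bounds the energy released under every $\mathcal W$-valued wrench, including the one above.

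*3) Exact passivity can require unbounded bandwidth.* Add a square-wave disturbance $\tau_d=\pm\bar d$, and attach a weak damper $F_h=-\varsigma v$. Along any safe solution with $u\in\mathcal U$ and a finite budget, $v$ is square integrable and Lipschitz, so $v\to0$. Hence $\int_t^{t+h}(u-\tau_d)\,ds\to0$ for every $h>0$.

For any small $h$, the means of $u$ over intervals of length $h$ before and after a late jump thus differ by nearly $2\bar d$. No controller can achieve this with a uniformly continuous torque.

## VII. Conclusion

Under a feasibility condition that can be checked offline, an uncertain manipulator can satisfy its state and torque constraints and track admissible impedance motions. With an integrable tolerance it is also passive. In passive contact satisfying (13), passivity in turn guarantees that the wrench stays admissible. Torque limits force an energy reserve of at least $\frac\theta{1+\theta}T_z$, and this constant is sharp.

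The minimal reserve for strongly coupled arms remains open, as does the extension to noisy, sampled measurements.

## Appendix

### A. Proof of Theorem 1

*1) Existence and statements (i), (ii).* Statement (i) is immediate from (9). Consider the relatively open set
$$\Omega=\{(t,x,x_r,E):\ t\ge0,\ x\in\operatorname{int}\mathcal C^*,\ x_r\in\operatorname{int}\mathcal C_\rho,\ E>0,\ \|r\|<2\epsilon(t)\}.$$
By Lemma 1, the closed-loop vector field on $\Omega$ is measurable in time, locally bounded and locally Lipschitz in the state. The initial point lies in $\Omega$, so there is a unique maximal solution in $\Omega$, defined on some $[0,t_m)$.

We have $\dot e=-\lambda e+r$, $e(0)=0$, and $\epsilon(s)\le\epsilon(t)e^{\lambda(t-s)/2}$ for $s\le t$. It follows that $\|e\|\le4\epsilon/\lambda$ and $\|\dot e\|\le6\epsilon$. Thus
$$\|x-x_r\|\le c_0\epsilon,\qquad c_0=6+4/\lambda . \tag{17}$$

From (1), $M\dot r=\tau(x,a_r)-u+\lambda M\dot e$. For $V=r^\top M(q)r/(2\epsilon^2)$, this gives
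$$\epsilon^2\dot V=r^\top\big(\tau(x_r,a_r)-u+\Delta\big),$$
$$\Delta=\tau(x,a_r)-\tau(x_r,a_r)+\lambda M\dot e+\tfrac12\dot Mr-\frac{\dot\epsilon}\epsilon Mr .$$
Since $a_r$ is bounded, Assumption 1 and (17) yield $\|\Delta\|\le L\epsilon$, with $L$ independent of $\beta,\gamma_E,\epsilon$. Set
$$\bar\epsilon=\min\Big\{1,\ \frac\delta{2L},\ \frac{(1-\rho)r_0}{2c_0}\Big\}. \tag{18}$$

Suppose that $\tau:=\tau(x_r,a_r)\in\mathcal U_\delta$ at some instant. If $|r_i|\ge\epsilon/k$, then $u_i$ equals $\tau_{\max,i}$ for $r_i>0$ and $\tau_{\min,i}$ for $r_i<0$. Otherwise we use $|\tau_i-u_i|\le w_i-\delta$. In both cases,
$$r_i(\tau_i-u_i)\le-\delta|r_i|+w_i\epsilon/k .$$
Summing over $i$, and using $\|\Delta\|\le\delta/2$ and the bound on $k$, we obtain
$$\tau(x_r,a_r)\in\mathcal U_\delta\quad\Longrightarrow\quad\epsilon^2\dot V\le-\frac\delta2\Big(\|r\|-\frac\epsilon{4N^2}\Big). \tag{19}$$

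If $V>m_1/2$, then $\|r\|>\epsilon/N$, so $\chi=1$ and $a_r=\Pi a_b$. Assumption 2 and (19) then give $\dot V\le0$. Since $V(0)=0$, we conclude that $V\le m_1/2$, and hence $\|r\|\le\epsilon$ on $[0,t_m)$.

Suppose $t_m<\infty$. By Lemma 2, $x_r$ stays in a compact subset of $\operatorname{int}\mathcal C_\rho$. By convexity, $\mathcal C^*$ contains the ball of radius $(1-\rho)r_0$ about each point of $\mathcal C_\rho$. Thus (17) and (18) confine $x$ to a compact subset of $\operatorname{int}\mathcal C^*$. Finally, (8) gives $\beta e^{-\gamma_Et}\le E\le\beta+ct$.

The solution therefore stays in a compact subset of $\Omega$, contradicting maximality. Hence $t_m=\infty$, and (ii) holds.

*2) Statement (iii)(a).* Put $z_r=h_z(q_r)$, $e_z=z_{\rm imp}-z_r$ and $f=F_h+F_v(t,x_r)-M_d\ddot z_r$. By (2),
$$M_d\ddot e_z+B_d\dot e_z+K_de_z=f,\qquad e_z(0)=\dot e_z(0)=0 .$$
Lemma 1 bounds $f$, and (4) gives its stated form on $\mathcal Q_{\rm reg}$. This linear system is exponentially stable. Variation of constants and (17) prove (a), and with it the UUB claim.

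*3) Statement (iii)(b).* Take the constant in (10) to be at least $\sup|p(a_{\rm nom})|$. Along $x_{\rm imp}$, define
$$E_{\rm imp}(t)=\beta+\int_0^t\big(\epsilon-p(a_{\rm nom})\big)ds .$$
By (6) and (10), $\gamma_EE_{\rm imp}\ge c\ge p(a_{\rm nom})$ on $[0,t_1]$. Along this pair, $\mu=0$ and $\Pi a_{\rm nom}=a_{\rm nom}$. Thus $(x_{\rm imp},E_{\rm imp})$ solves the reference and tank equations with $\chi=0$.

Let $[0,t_2]$ be the largest initial subinterval of $[0,t_1]$ on which $\|r\|\le\epsilon/(2N)$. There $\chi=0$, so uniqueness gives $x_r=x_{\rm imp}$, and the premise of (19) holds.

If $V>m_2/(32N^4)$ on this interval, then $\|r\|>\epsilon/(4N^2)$ and $\dot V\le0$. Hence $V\le m_2/(32N^4)$, which gives $\|r\|\le\epsilon/(4N)$ on $[0,t_2]$. By continuity, $t_2=t_1$. Statement (b) now follows from (17).

*4) Statement (iii)(c).* Let the hypotheses hold for $t\ge t_0$. Then $a_r=a_{\rm nom}-\mu v_r$, so $f=\mu M_d\dot z_r$ and $p(a_r)\le\gamma_EE$. In particular, $\dot E=\epsilon-p(a_r)$.

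Define $Y=E+T_b(x_r)-T_d(x_r)$, with $T_d$ as in Remark 1. By (4) and (6),
$$\dot Y=\epsilon+2\mu T_d\ge0,\qquad Y(t_0)\ge E(t_0)>0 .$$
If $Y\to\infty$, then $E\to\infty$, so $\mu$ and $f$ eventually vanish.

Otherwise $\int_{t_0}^\infty\mu\|\dot z_r\|^2dt<\infty$. Whenever $\mu>0$,
$$c\|v_r\|\ge p(a_{\rm nom})>\gamma_EE\ge\gamma_E\big(Y(t_0)-T_b(x_r)\big).$$
Since $T_b\le c\|v_r\|^2$, this bounds $\|v_r\|$ away from zero at those times. By Lemma 1, $\mu$ is therefore bounded on $[t_0,\infty)$.

In either case $f$ is square integrable. The convolution in (a) then tends to zero, which proves (c).

*5) Statement (iv).* Lemma 1 and (8) give
$$p(a_r)\le\min\{p(a_r),\gamma_EE\}+c\epsilon=-\dot E+(1+c)\epsilon .$$
Insert this into (6) along $x_r$ and integrate. Since $E$ and $T_b$ are nonnegative,
$$-\int_0^t\big(F_h+\eta F_v(s,x_r)\big)^\top\dot z_r\,ds\le T_b(x(0))+\beta+c\int_0^t\epsilon\,ds .$$
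The integrand is Lipschitz in the state on $\mathcal C^*$, uniformly in time. By (17), replacing $x_r$ by $x$ changes it by at most $c\epsilon$. This proves (11).

For $\eta=0$, (12) is immediate. For constant $z_d$, it follows from $F_v^\top\dot z=-\dot P-\|\dot z\|_{B_d}^2$. ∎

### B. Proof of Theorem 2

The idea is to let the human copy the actuator's wrench, scaled by nearly $\theta$, and add weak damping. The human then receives a fixed share of any kinetic energy that the controller removes.

Put $R(t)=\mathcal E+\int_0^tF_h^\top\dot z\,ds$. Passivity means that $R\ge0$ for every $\mathcal W$-valued wrench. Suppose that (15) fails at time $t_0$ for some wrench. Choose $\theta'\in(0,\theta)$ such that
$$g:=\theta'T_z(t_0)-(1+\theta')R(t_0)>0 .$$
The set $\mathcal W$ is convex with the origin in its interior, and $\dot z$ is bounded on $\mathcal C^*$. Hence there is $\varsigma>0$ such that
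$$y:=\theta'\Phi(x,u)-\varsigma\dot z\in\mathcal W\qquad\text{for all }(x,u)\in\mathcal C^*\times\mathcal U .$$

Fix a horizon $H>0$ and a delay $h>0$. Keep the wrench unchanged on $[0,t_0]$, set it to zero on $(t_0,t_0+h]$, and put $F_h(t)=y(t-h)$ afterwards. Causality defines this signal successively on intervals of length $h$, and leaves the motion on $[0,t_0]$ unchanged.

The signal $y$ is bounded, and $\dot z$ is bounded and Lipschitz in time, with constants independent of $h$ and $H$. Shifting the integration variable by $h$ gives, uniformly for $t\in[t_0,t_0+H]$,
$$R(t)-R(t_0)=\int_{t_0}^ty^\top\dot z\,ds+O\big(h(1+H)\big).$$
By (14), $\int_{t_0}^t\Phi^\top\dot z\,ds$ equals the change in $T_z-R$. Substituting the definition of $y$ yields
$$\theta'T_z(t)-(1+\theta')R(t)=g+\varsigma\int_{t_0}^t\|\dot z\|^2ds+O\big(h(1+H)\big).$$

Choose $h$ so that the remainder has magnitude at most $g/2$. Since $R\ge0$,
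$$\theta'T_z(t)\ge\frac g2+\varsigma\int_{t_0}^t\|\dot z\|^2ds\qquad\text{on }[t_0,t_0+H].$$
Let $m_z$ satisfy $T_z\le m_z\|\dot z\|^2$ on $\mathcal C^*$. The last inequality first gives $\|\dot z\|^2\ge g/(2\theta'm_z)$ on this interval, and then
$$\theta'\sup_{\mathcal C^*}T_z\ge\frac{\varsigma gH}{2\theta'm_z}.$$
The left side is finite and $H$ is arbitrary, a contradiction. ∎
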